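# The Optimal Block Order of Sparse Conic Relaxations that Match the Doubly Nonnegative Bound on Arrowhead Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic reformulations of two-stage stochastic quadratic problems involve an arrowhead matrix with a head of order $k$ and $S$ scenario blocks of order $m$. Gabl proposed to approximate the cone of completely positive completable arrowhead matrices by conic constraints of small order. His outer approximation is provably at least as tight as the full semidefinite relaxation, and in experiments it nearly matches the full doubly nonnegative relaxation. We determine how large the constraints must be to guarantee a match with the latter.

For nonnegative variables and $k\ge2$, $m\ge1$, $S\ge2$, the least block order of an outer approximation that is at least as tight as the full doubly nonnegative relaxation is exactly $k+(m-1)S+2$. The lower bound allows auxiliary variables and any finite number of exact set-completely positive constraints over semialgebraic ground cones. The upper bound needs only semidefinite and linear constraints.

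We also treat the two-stage stochastic standard quadratic problem with $n_1\ge1$ first-stage and $n_2\ge3$ second-stage variables. Every objective-independent relaxation of the above type with block order below $n_1+(n_2-2)S+3$ has a gap on an instance that the full doubly nonnegative relaxation solves exactly.

## 1 Introduction

Bomze, Gabl, Maggioni and Pflug [7] studied the problem

$$
\min\Big\{x^\top Ax+\sum_{i=1}^S p_i\big(x^\top B_iy_i+y_i^\top C_iy_i\big)\ :\ x\in\mathbb R^{n_1}_+,\ y_i\in\mathbb R^{n_2}_+,\ e^\top x+e^\top y_i=1,\ i\in[1:S]\Big\},
\tag{2St3QP}
$$

where $p_i>0$ is the probability of scenario $i$. Burer's reformulation [8] turns it into a linear problem over completely positive matrices of order $1+n_1+Sn_2$. Replacing these by doubly nonnegative matrices gives the *full doubly nonnegative relaxation*, which becomes impractical as $S$ grows. The sparse relaxation of [7] keeps only $S$ overlapping principal submatrices of order $1+n_1+n_2$. In the experiments of [7, 11] the two bounds were almost identical.

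Gabl [11] set out to explain this. He reformulated a large class of two-stage problems over the cone $\mathcal{CMP}$ of arrowhead matrices that have a set-completely positive completion. He then proposed to approximate $\mathcal{CMP}$, from outside and from inside, by small set-completely positive constraints. The relaxation of [7] comes from the simplest outer approximation, called $\mathcal{CPI}$. By [11, Theorem 5] it is at least as strong as the full *semidefinite* relaxation. Gabl also points out that matrix completion theory gives no such comparison with the full *doubly nonnegative* relaxation.

One may hope that a better outer approximation supplies the missing guarantee. It could group scenarios, add higher moments, change coordinates, or split the feasible set into many pieces, while keeping every conic constraint small. We show that this is impossible as soon as the head and the scenario blocks of the arrowhead have order at least two.

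### Contribution

Consider arrowhead matrices with a head of order $k\ge2$ and $S\ge2$ scenario blocks of order $m\ge1$, and let all ground cones be nonnegative orthants. Let $\mathcal{DMP}$ be the cone of those that have a doubly nonnegative completion. We prove that the least block order with which some set between $\mathcal{CMP}$ and $\mathcal{DMP}$ can be described is

$$
d^*=k+(m-1)S+2 .
$$

The description may use any finite number of blocks, with arbitrary semialgebraic ground cones and arbitrary linear coupling (Theorem 2). For $m=1$, semidefinite blocks of order $k+2$ therefore reproduce the full relaxation exactly. For $m\ge2$, more than half of the full order $k+mS$ is needed, even with exact completely positive constraints.

A relaxation tailored to (2St3QP) may also use the simplex constraints. If it does not depend on the objective, and $n_1\ge1$, $n_2\ge3$, it still needs order at least $n_1+(n_2-2)S+3$ to match the full relaxation on all instances (Theorem 8). For $n_1=n_2=S=10$, a size tested in [11], the sparse model has blocks of order 21. A guarantee requires order at least 93, and order 101 suffices.

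Our lower bounds concern the worst case. They show that a gap exists and do not estimate its size, so they are consistent with the experiments.

### Outline

Section 2 recalls the cones of [11] and the relevant literature. Section 3 defines the block order, states the main result and proves the upper bound. Section 4 proves the lower bound, and Section 5 applies it to (2St3QP).

### Notation

We write $[l:k]=\{l,\dots,k\}$. The all-ones vector is $e$, the unit vectors are $e_a$, the entrywise product is $\circ$, and the Frobenius product is $\bullet$. The open orthant is $\mathbb R^n_{++}$. For $F\subseteq[1:n]$ we identify $\mathbb R^F$ with the vectors supported in $F$.

The symmetric, the positive semidefinite and the doubly nonnegative matrices of order $n$ form the sets $\mathcal S^n$, $\mathcal S^n_+$ and $\mathcal{DNN}^n$. Here doubly nonnegative means positive semidefinite and entrywise nonnegative. A cone is a nonempty set closed under multiplication by nonnegative scalars. For a cone $\mathcal K$, the set-completely positive cone $\mathcal{CPP}(\mathcal K)$ consists of the finite sums of matrices $ww^\top$ with $w\in\mathcal K$.

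## 2 Known results on sparse conic relaxations and what they leave open

Let $n=k+Sm$. Split $[1:n]$ into the head $V_0=[1:k]$ and scenario sets $V_1,\dots,V_S$ of size $m$. Two indices form a *cross pair* if they lie in different scenario sets. Let $\Pi:\mathcal S^n\to\mathcal S^n$ set the entries of all cross pairs to zero. The matrices in its image are the *arrowhead matrices*. Define

$$
\mathcal{CMP}=\Pi\big(\mathcal{CPP}(\mathbb R^n_+)\big),\qquad \mathcal{DMP}=\Pi\big(\mathcal{DNN}^n\big).
$$

Up to the isomorphism $\Gamma$ of [11], the first is Gabl's cone for nonnegative orthants. If the data of a problem have no entries at cross pairs, optimizing over the second gives the full doubly nonnegative bound. The cone $\mathcal{CPI}$ consists of the arrowhead matrices whose principal submatrices on $V_0\cup V_i$, $i\in[1:S]$, are completely positive.

The classical tool for comparing such cones is the following theorem. It concerns partial symmetric matrices that are specified on the diagonal and on the edges of a graph.

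**Theorem 1.** *Fix a graph. Every partial matrix whose specified principal submatrices are positive semidefinite has a positive semidefinite completion if and only if the graph is chordal. The corresponding statements for completely positive and for doubly nonnegative matrices hold if and only if it is a block-clique graph.*

*Proof.* See [14] and [9]. ∎

For $S\ge2$ the arrowhead graph is chordal, and it is block-clique only if $k\le1$ [11, Lemma 4]. Hence $\mathcal{CMP}\subseteq\mathcal{CPI}\subseteq\Pi(\mathcal S^n_+)$, which is the guarantee of [11, Theorem 5]. For $k=1$ we have $\mathcal{CPI}=\mathcal{CMP}$, so we assume $k\ge2$. Block-clique patterns are exploited in [16], and [12] gives sufficient conditions for completing individual arrowhead matrices with $m=1$.

The next example is in the spirit of the classical non-completable matrix in [3, Example 2.23]. It shows that $\mathcal{CPI}$ can lose to the full relaxation on (2St3QP).

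**Example 1.** Let $n_1=1$ and $n_2=S=2$. Write $u_i$ for the first entry of $y_i$, and put $\ell=2x-1$, which equals $x-e^\top y_i$ on the feasible set. Consider the objective

$$
\ell^2+(u_1^2+2\ell u_1)+(u_2^2-2\ell u_2)=(\ell+u_1-u_2)^2+2u_1u_2 .
$$

The right-hand side shows that the optimal value and the full doubly nonnegative bound are both zero.

Let $(\ell,u_1)$ take the values $(-\frac13,\frac13)$ and $(\frac19,0)$ with probabilities $\frac14$ and $\frac34$. Let $(\ell,u_2)$ take the values $(\frac13,\frac13)$ and $(-\frac19,0)$ with the same probabilities. All four points are feasible for their scenario. Under both distributions $\ell$ has mean $0$ and second moment $\frac1{27}$. The two moment matrices thus form a feasible point of the $\mathcal{CPI}$ relaxation, with value $\frac1{27}-\frac2{36}=-\frac1{54}$.

Theorem 1 and Example 1 concern one particular relaxation. The same is true of examples in which the sparse moment hierarchy fails while the dense one is tight [17].

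Results that cover all formulations with auxiliary variables belong to the theory of lifts [13]. Extending work of Fawzi [10], Averkov [1] showed that $\mathcal S^n_+$ and $\mathcal{CPP}(\mathbb R^n_+)$ have no lift with semidefinite blocks of order below $n$. Saunderson [19] extended the method to other cones with short chains of faces. Bodirsky, Kummer and Thom [5] showed that for $n\ge5$ the copositive cone, and hence its dual, has no semidefinite lift at all; see also [18].

These theorems apply to $\mathcal{CMP}$ through projection onto one block $V_0\cup V_i$, which gives nothing that grows with $S$. We are not aware of an earlier lower bound, growing with $S$, for the sets between $\mathcal{CMP}$ and $\mathcal{DMP}$.

## 3 The block order needed to match the full relaxation

### 3.1 Lifts of bounded order

Let $\mathcal K\subseteq\mathbb R^d$, $d\ge1$, be a semialgebraic cone, not necessarily convex. Let $\varphi$ be a vector of real forms of one common positive degree in $d$ variables. We call

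$$
\mathcal B=\{\varphi(w_1)+\dots+\varphi(w_r)\ :\ r\in\mathbb N,\ w_1,\dots,w_r\in\mathcal K\}
$$

a *block of order $d$*. By Carathéodory's theorem $r$ can be bounded, so $\mathcal B$ is a semialgebraic convex cone. The following are blocks of order $d$:

- the cone $\mathcal{CPP}(\mathcal K)$, and in particular $\mathcal S^d_+$ and $\mathcal{CPP}(\mathbb R^d_+)$;
- every semialgebraic convex cone in $\mathbb R^d$;
- the cone of moments, up to any fixed degree, of finitely supported measures on a semialgebraic subset of $\mathbb R^{d-1}$.

A set $\mathcal C$ has a *lift of order $d$* if

$$
\mathcal C=\{\Phi(W)\ :\ W\in\mathcal B_1\times\dots\times\mathcal B_K,\ \Psi(W)=b\}
\tag{1}
$$

for linear maps $\Phi,\Psi$, a vector $b$, and finitely many blocks of order at most $d$. There is no bound on $K$.

Free variables and linear inequalities need only blocks of order one. Intersections, Minkowski sums and linear images preserve the existence of a lift of order $d$. In particular, $\mathcal{DNN}^d$ has a lift of order $d$. The cone $\mathcal{CPI}$ and the inner approximations $\mathcal{CPS}$, $\mathcal{CBC}$ and $\mathcal{DDC}$ of [11] have lifts of order $k+m$.

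### 3.2 Main result: the exact threshold

**Theorem 2.** *Let $k\ge2$, $m\ge1$, $S\ge2$ and $d^*=k+(m-1)S+2$.*

*(a) The cone $\mathcal{DMP}$ has a lift of order $d^*$, consisting of $\binom S2$ semidefinite blocks and linear constraints.*

*(b) No set $\mathcal C$ with $\mathcal{CMP}\subseteq\mathcal C\subseteq\mathcal{DMP}$ has a lift of order less than $d^*$.*

Part (a) uses a familiar device: off-diagonal entries can be raised until a matrix has rank one. It also underlies the exactness results of Kim and Kojima [15] for problems with nonpositive off-diagonal data.

*Proof of (a).* Choose one index $a_i\in V_i$ for each $i\in[1:S]$, and let $I$ be the set of the remaining $n-S$ indices. Let $\mathcal M$ be the set of entrywise nonnegative $M\in\mathcal S^n$ whose principal submatrices on $I\cup\{a_i,a_j\}$, $i<j$, are positive semidefinite. These submatrices have order $d^*$. Since $\mathcal{DNN}^n\subseteq\mathcal M$, it suffices to show that $\Pi(\mathcal M)\subseteq\mathcal{DMP}$.

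Let $M\in\mathcal M$. Write $M_I$ for its principal submatrix on $I$, and $w_i$ for the part of column $a_i$ in the rows $I$. By the generalized Schur complement criterion, each $w_i$ lies in the range of $M_I$. Moreover, all $2\times2$ principal submatrices of

$$
\Delta=\big(M_{a_ia_j}-w_i^\top M_I^\dagger w_j\big)_{i,j\in[1:S]}
$$

are positive semidefinite. Put $\delta_i=\sqrt{\Delta_{ii}}$. For $i\ne j$, add $\delta_i\delta_j-\Delta_{ij}\ge0$ to the entry $(a_i,a_j)$ of $M$.

The new matrix is nonnegative. It is positive semidefinite because its Schur complement is $\delta\delta^\top$. Only cross pairs were changed, so $\Pi(M)\in\mathcal{DMP}$. ∎

**Remark 1.** We have $d^*-(k+m)=(m-1)(S-1)+1$, so blocks of the order used in [11] never suffice. For $k=m=2$ those blocks have order four, where complete positivity and double nonnegativity coincide. Yet order $S+4$ is needed. In the terminology of [11], the obstruction lies in the completability gap. Taking $\mathcal C=\mathcal{CMP}$ also shows that no inner approximation with a lift of order below $d^*$ equals $\mathcal{CMP}$.

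## 4 A lower bound based on sums of nonnegative signomials

A *signomial* is a finite sum $\gamma(z)=\sum_\alpha\gamma_\alpha z^\alpha$ with real coefficients and exponents $\alpha\in\mathbb Q^n$, viewed as a function on $\mathbb R^n_{++}$. Distinct monomials are linearly independent functions. The *rank* of $\gamma$ is the dimension of the linear span of $\{\alpha:\gamma_\alpha\ne0\}$.

We first show that a lift of order $d$ splits certain valid quadratic inequalities into nonnegative signomials of rank at most $d$. We then construct an inequality, valid for $\mathcal{DMP}$, for which some summand must contain $d^*$ of the squares $z_a^2$. Related decompositions appear in the study of factor width [6] and of sums of copositive fewnomials [2].

### 4.1 From lifts to signomials

For $\eta>0$, a vector $z\in\mathbb R^n_{++}$ and $G\in\mathcal S^n$, put

$$
\Omega_\eta=\{z\in\mathbb R^n_{++}: z_a\le\eta z_1\text{ for all }a\ne1\},\qquad G_z=\Big(\frac{G_{ab}}{z_az_b}\Big)_{a,b}.
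$$

**Lemma 3.** *Let $G$ be an arrowhead matrix, let $\eta>0$, and let $\mathcal C$ be a set of arrowhead matrices with a lift of order $d$. Suppose that for every $z\in\Omega_\eta$:*

*(i) some positive multiple of $\Pi(zz^\top)$ lies in $\mathcal C$;*

*(ii) $G_z\bullet M\ge0$ for all $M\in\mathcal C$.*

*Then $q(z)=z^\top Gz$ is a finite sum of nonnegative signomials of rank at most $d$.*

The idea of testing a lift with coefficientwise multipliers on Hahn series is due to Bodirsky, Kummer and Thom [5], who use it for semidefinite blocks. Steps 2 and 4 below adapt it to arbitrary blocks.

*Proof.* **Step 1: Hahn series.** Order $\mathbb Q^n$ by calling a vector positive if its last nonzero entry is positive. Then $e_1<e_a$ for all $a\neq1$.

Let $\mathbb H$ be the field of formal series $\sum_{\alpha\in\mathbb Q^n}c_\alpha\varepsilon^\alpha$ with real coefficients and well-ordered support. The *valuation* of a nonzero series is its least exponent, and its sign is that of the corresponding coefficient. A series with only positive exponents is *infinitesimal*.

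The field $\mathbb H$ is real closed (see [5, Section 2]). By Tarski's principle [4, Chapter 5], a first-order sentence about ordered fields with real coefficients holds in $\mathbb R$ if and only if it holds in $\mathbb H$. For a semialgebraic set $\mathcal X$, let $\mathcal X(\mathbb H)$ be the set defined by the same formula over $\mathbb H$.

Every function $\lambda:\mathbb Q^n\to\mathbb R$ defines an $\mathbb R$-linear map

$$
L_\lambda\Big(\sum c_\alpha\varepsilon^\alpha\Big)=\sum\lambda(\alpha)c_\alpha\varepsilon^\alpha ,
$$

which we apply entrywise to vectors and matrices. If $\lambda(\alpha)=u^\alpha$ with $u\in\mathbb R^n_{++}$, we call this map $\sigma_u$. It is an order-preserving field automorphism that fixes $\mathbb R$, so it preserves every set $\mathcal X(\mathbb H)$.

**Step 2: exponent sets of small rank.** Write $\mathcal C$ as in (1). The point $\zeta=(\varepsilon^{e_1},\dots,\varepsilon^{e_n})$ lies in $\Omega_\eta(\mathbb H)$. By (i) and Tarski's principle there are $\tau>0$ in $\mathbb H$ and $W=(W_1,\dots,W_K)$ with

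$$
W_\nu\in\mathcal B_\nu(\mathbb H),\qquad \Phi(W)=\Pi(\zeta\zeta^\top),\qquad\Psi(W)=\tau b .
$$

Each $W_\nu$ is a finite sum of nonzero vectors $\varphi_\nu(w)$ with $w\in\mathcal K_\nu(\mathbb H)$. Let $\Xi$ be the finite list of all these summands, together with $\tau$.

For $\xi\in\Xi$, let $U_\xi\subseteq\mathbb H$ be the real span of the entries of $\xi$. Let $E_\xi$ be the set of valuations of the nonzero elements of $U_\xi$. Series with distinct valuations are linearly independent over $\mathbb R$, so $E_\xi$ is finite. For each $\alpha\in E_\xi$ choose $\omega_\alpha\in U_\xi$ with leading term $\varepsilon^\alpha$. Successive cancellation of leading terms shows that these series form a basis of $U_\xi$.

The set $E_\xi$ spans a space of dimension at most $d$. This is clear for $\xi=\tau$. For $\xi=\varphi_\nu(w)$, the space $U_\xi$ lies in the field $\mathbb R(w)$, which has transcendence degree at most $d$. Series with linearly independent valuations are algebraically independent over $\mathbb R$, because distinct monomials in them have distinct valuations. This proves the claim.

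**Step 3: separation.** For a finite set $E\subseteq\mathbb Q^n$, let $\mathcal P(E)$ be the closed pointed convex cone of nonnegative signomials with exponents in $E$. It suffices to prove that $q\in\sum_{\xi\in\Xi}\mathcal P(E_\xi)$. Suppose not.

Choose a finite set $E$ containing every $E_\xi$ and every $e_a+e_b$. The sum above is closed, being a finite sum of closed subcones of the closed pointed cone $\mathcal P(E)$. So some linear functional on the signomials with exponents in $E$ is nonnegative on this sum and negative at $q$.

Add a small positive multiple of the functional $\gamma\mapsto\int_{[1,2]^n}\gamma$. The result is still negative at $q$, and it is strictly positive on every $\mathcal P(E_\xi)\setminus\{0\}$. Let $\lambda(\alpha)$ be its value at $z^\alpha$ for $\alpha\in E$, and put $\lambda=0$ elsewhere. Then

$$
\sum_{a,b}G_{ab}\,\lambda(e_a+e_b)<0 .
\tag{2}
$$

**Step 4: the multiplier keeps $W$ in the blocks.** Fix $\xi\in\Xi$. The dual cone of $\mathcal P(E_\xi)$ is the closure of the convex cone generated by the vectors $(u^\alpha)_{\alpha\in E_\xi}$, $u\in\mathbb R^n_{++}$. These vectors span $\mathbb R^{E_\xi}$. The restriction of $\lambda$ to $E_\xi$ lies in the interior of the dual cone, and hence in the interior of the generated cone.

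Subtracting a small positive combination of a spanning family of generators leaves it in that cone. So there are $u_1,\dots,u_r\in\mathbb R^n_{++}$ and real $t_1,\dots,t_r>0$ with

$$
\sum_{l=1}^r t_l\,u_l^\alpha=\lambda(\alpha),\qquad\alpha\in E_\xi,
\tag{3}
$$

where the matrix $(u_l^\alpha)_{\alpha,l}$ has full row rank. Now consider the following system in unknowns $\tilde t_l\in\mathbb H$:

$$
\sum_{l=1}^r\tilde t_l\;\varepsilon^{-\alpha}\sigma_{u_l}(\omega_\alpha)=\varepsilon^{-\alpha}L_\lambda(\omega_\alpha),\qquad\alpha\in E_\xi .
\tag{4}
$$

Its coefficients and right-hand sides differ from those of (3) by infinitesimals. Choose columns of (3) that form an invertible matrix, keep $\tilde t_l=t_l$ for the other columns, and solve (4) by Cramer's rule. Every $\tilde t_l-t_l$ is then infinitesimal, so every $\tilde t_l$ is positive.

Since the $\omega_\alpha$ span $U_\xi$, we obtain

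$$
L_\lambda(\xi)=\sum_l\tilde t_l\,\sigma_{u_l}(\xi).
$$

For $\xi=\tau$ this gives $L_\lambda(\tau)>0$. If $\xi$ is a summand of $W_\nu$, it gives $L_\lambda(\xi)\in\mathcal B_\nu(\mathbb H)$, because $\mathcal B_\nu(\mathbb H)$ is a convex cone over $\mathbb H$ that is preserved by each $\sigma_u$. Hence $L_\lambda(W_\nu)\in\mathcal B_\nu(\mathbb H)$ for all $\nu$.

**Step 5: contradiction.** By $\mathbb R$-linearity, $W'=L_\lambda(W)/L_\lambda(\tau)$ satisfies $\Psi(W')=b$. Therefore

$$
M=\Phi(W')=L_\lambda\big(\Pi(\zeta\zeta^\top)\big)/L_\lambda(\tau)
$$

lies in $\mathcal C(\mathbb H)$. Since $G$ is an arrowhead matrix, $L_\lambda(\tau)\,(G_\zeta\bullet M)$ equals the left-hand side of (2), which is negative. This contradicts (ii), which holds over $\mathbb H$ by Tarski's principle. ∎

### 4.2 An arrowhead form whose zeros link all scenarios

In this subsection and the next we assume that $m\ge2$ or $S=2$. We construct a Gram matrix whose entries at cross pairs are nonpositive. Setting those entries to zero adds a nonnegative matrix, as in Example 1.

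Let $\rho=1-1/(2S^2)$ and $Q=(\rho^{|i-j|})_{i,j\in[1:S-1]}$. This is the positive definite covariance matrix of a stationary first-order autoregressive process. Equip $\mathbb R^{S-1}$ with the inner product $\langle r,r'\rangle=r^\top Qr'$. Let $c_1,\dots,c_{S-1}$ be its standard unit vectors, put $c_0=c_S=0$, and define

$$
f_i=c_i-\rho c_{i-1}\quad(i\in[1:S-1]),\qquad g_i=\rho c_i-c_{i-1}\quad(i\in[2:S]).
$$

For $l\in[1:S-1]$, direct calculation gives

$$
\langle f_i,c_l\rangle\ \begin{cases}=0,&l<i,\\ >0,&l\ge i,\end{cases}
\qquad
\langle g_i,c_l\rangle\ \begin{cases}<0,&l<i,\\ =0,&l\ge i.\end{cases}
\tag{5}
$$

For $i<j$ it follows that, whenever the vectors are defined,

$$
\langle f_i,f_j\rangle=\langle g_i,f_j\rangle=\langle g_i,g_j\rangle=0,\qquad\langle f_i,g_j\rangle<0 .
\tag{6}
$$

For the last relation, note that $\langle f_i,c_j\rangle$ equals $\rho\langle f_i,c_{j-1}\rangle$ if $j<S$, and zero if $j=S$.

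For $s\in\mathbb R$, define $h(s)\in\mathbb R^{S-1}$ by

$$
\langle h(s),c_l\rangle=l-s,\qquad l\in[1:S-1].
$$

Thus $h(s)=h(0)-sQ^{-1}e$. The vector $Q^{-1}e$ is entrywise positive: it equals $1$ for $S=2$, and $(1,1-\rho,\dots,1-\rho,1)^\top/(1+\rho)$ otherwise. We can therefore fix $s_0>3S^2$ such that $h(-s_0)$ is entrywise positive and $h(s_0)$ is entrywise negative.

Assign a vector $r_a\in\mathbb R^{S-1}$ to every $a\in[1:n]$ as follows.

- In the head, $r_1=-h(-s_0)$ and $r_2=\dots=r_k=-h(s_0)$.
- For $a\in V_1$ put $r_a=f_1$, and for $a\in V_S$ put $r_a=g_S$.
- For $1<i<S$, the vectors $r_a$ with $a\in V_i$ are $m$ distinct points of the segment from $f_i$ to $g_i$, including both endpoints.

For $1<i<S$, the vectors $f_i,g_i$ form a basis of the plane spanned by $c_{i-1},c_i$. So no two vectors assigned to such a $V_i$ are parallel.

Let $R$ be the matrix with columns $r_a$, and put

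$$
P=R^\top QR,\qquad G=\Pi(P),\qquad N=G-P,\qquad q(z)=z^\top Gz .
$$

Choose indices $\hat f_i\in V_i$ for $i<S$ and $\hat g_i\in V_i$ for $i>1$ whose columns are $f_i$ and $g_i$. For $j\in[1:S]$ define

$$
F_j=V_0\cup V_j\cup\{\hat g_i:1<i<j\}\cup\{\hat f_i:j<i<S\},\qquad
\mathcal L_j=\{z\in\mathbb R^{F_j}:Rz=0\}.
$$

The sets $F_j$ cover $[1:n]$.

**Lemma 4.** *The following statements hold for every $j\in[1:S]$.*

*(a) The matrix $N$ is nonnegative and vanishes on $F_j\times F_j$. In particular, $q(z)=(Rz)^\top Q(Rz)$ on $\mathbb R^{F_j}$.*

*(b) The columns $r_a$ with $a\in F_j$ span $\mathbb R^{S-1}$. If $j<S$, so do those with $a\in F_j\cap F_{j+1}$.*

*(c) The space $\mathcal L_j$ meets $\mathbb R^{F_j}_{++}$, and any two distinct coordinate functions $z_a,z_b$ with $a,b\in F_j$ are linearly independent on $\mathcal L_j$.*

*Proof.* (a) Let $a\in V_i$ and $b\in V_l$ with $1\le i<l$. By (6), $P_{ab}$ is a nonnegative multiple of $\langle f_i,g_l\rangle<0$, and it vanishes if $r_a=g_i$ or $r_b=f_l$. We have $i<j$ or $l>j$. If $a,b\in F_j$, the first case forces $a=\hat g_i$ and the second forces $b=\hat f_l$.

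(b) Consider the $S-1$ vectors $g_2,\dots,g_j,f_j,\dots,f_{S-1}$. Pair $g_j$ with $c_{j-1}$, pair $f_j$ with $c_j$, and pair each of the other vectors with itself. By (5) and (6), each partner has a nonzero inner product with its own vector and is orthogonal to the others. So the vectors form a basis.

Taking inner products with the partners shows that the coordinates of $h(s)$ in this basis are positive multiples of the following functions.

| Basis vector | $g_i$, $i<j$ | $g_j$ | $f_j$ | $f_i$, $i>j$ |
|---|---|---|---|---|
| Function | $s-i+2S^2$ | $s-j+1$ | $j-s$ | $2S^2+i-1-s$ |

Let $J=\{1,2,\hat g_2,\dots,\hat g_j,\hat f_j,\dots,\hat f_{S-1}\}\subseteq F_j$. Define $z(s)\in\mathbb R^J$ by these coordinates together with

$$
z_1(s)=\frac{s_0-s}{2s_0},\qquad z_2(s)=\frac{s_0+s}{2s_0}.
$$

Since $z_1(s)r_1+z_2(s)r_2=-h(s)$, we have $z(s)\in\mathcal L_j$. The entries of $z(s)$ in $J$ are nonconstant affine functions of $s$ with pairwise distinct roots. All of them are positive at $s=j-\frac12$.

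In particular, each column indexed by $J$ is a linear combination of the others. For $j<S$, the columns in $J\setminus\{\hat f_j\}\subseteq F_j\cap F_{j+1}$ therefore still span $\mathbb R^{S-1}$.

(c) Since the columns in $J$ span, the entries in $F_j\setminus J$ of an element of $\mathcal L_j$ can be prescribed freely. Take an element for which they all equal one, and add a small positive multiple of it to $z(j-\frac12)$. The result lies in $\mathcal L_j\cap\mathbb R^{F_j}_{++}$.

Suppose that a linear combination of two coordinates vanishes on $\mathcal L_j$. Evaluating it along $z(s)$ shows that its coefficients at indices in $J$ vanish, because the roots are distinct. Its other coefficients vanish because those coordinates are free. ∎

### 4.3 The nonnegative signomials below the form

The zeros just constructed exclude fractional exponents on the faces $\mathbb R_+^{F_j}$. The reason is a standard monodromy argument.

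**Lemma 5.** *Let $\mathcal L\subseteq\mathbb R^F$, $|F|\ge2$, be a subspace on which any two distinct coordinate functions are linearly independent. Put $\mathcal L_{++}=\mathcal L\cap\mathbb R^F_{++}$. Let $\Theta\subseteq[0,1)^F$ be finite, and let $\psi_\theta$, $\theta\in\Theta$, be polynomials. If $\sum_\theta z^\theta\psi_\theta(z)$ vanishes on $\mathcal L_{++}$, then so does every $\psi_\theta$.*

*Proof.* Fix $z\in\mathcal L_{++}$. Choose $v\in\mathcal L$ with $v_a\ne0$ for all $a$ and $z_av_b\ne z_bv_a$ for all $a\ne b$. Each condition excludes a proper subspace of $\mathcal L$, so this is possible. The roots $-z_a/v_a$ of the functions $s\mapsto z_a+sv_a$ are then distinct and nonzero.

For $s$ near zero we have

$$
\sum_\theta\psi_\theta(z+sv)\prod_a(z_a+sv_a)^{\theta_a}=0 .
$$

Given $\mu\in\mathbb Z^F$, continue this identity analytically along a loop in $\mathbb C$ that starts at zero, avoids the roots, and winds $\mu_a$ times around the $a$-th root. Evaluating at $s=0$ gives

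$$
\sum_\theta\exp(2\pi\mathrm i\,\theta^\top\mu)\,z^\theta\psi_\theta(z)=0 .
$$

The characters $\mu\mapsto\exp(2\pi\mathrm i\,\theta^\top\mu)$ of $\mathbb Z^F$ are distinct, hence linearly independent. So $\psi_\theta(z)=0$ for all $\theta$. ∎

We now compare the restrictions of a summand to overlapping faces. This follows the pattern of the known argument for the Horn form; see [5, Example 3.4] and the references there.

**Lemma 6.** *Let $\gamma$ be a signomial with $0\le\gamma\le q$ on $\mathbb R^n_{++}$. Then $\gamma$ extends continuously to $\mathbb R^n_+$, and there is $Q_\gamma\in\mathcal S^{S-1}_+$ such that*

$$
\gamma(z)=(Rz)^\top Q_\gamma(Rz)\qquad\text{for all }j\in[1:S]\text{ and }z\in\mathbb R^{F_j}_+ .
$$

*Moreover, for every $a\in[1:n]$ the coefficient of $z_a^2$ in $\gamma$ is $r_a^\top Q_\gamma r_a$.*

*Proof.* We first show that all exponents of $\gamma$ lie in the simplex $\{\alpha\ge0:e^\top\alpha=2\}$. Otherwise, the set of $w\in\mathbb R^n$ with $\max\{w^\top\alpha:\gamma_\alpha\neq0\}>2\max_aw_a$ is open and nonempty. It contains some $w$ for which a single exponent attains the maximum. Along the curve $z_a=t^{w_a}$, $t\to\infty$, the function $|\gamma|$ then grows faster than $q$, a contradiction.

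Thus $\gamma$ extends continuously to $\mathbb R^n_+$, where $0\le\gamma\le q$ still holds. Its restriction $\gamma_j$ to $\mathbb R^{F_j}_+$ is the sum of the terms whose exponents are supported in $F_j$. Group these terms by the fractional parts of their exponents:

$$
\gamma_j(z)=\sum_{\theta\in[0,1)^{F_j}}z^\theta\psi_\theta(z).
$$

The sum is finite, and $\psi_\theta$ is a form of degree $2-e^\top\theta$.

By Lemma 4(a), $q$ vanishes on $\mathcal L_j\cap\mathbb R^{F_j}_{++}$, and hence so does $\gamma_j$. These points minimize $\gamma_j$ on the open face. So the functions

$$
z_a\,\partial_a\gamma_j(z)=\sum_\theta z^\theta\big(\theta_a\psi_\theta(z)+z_a\,\partial_a\psi_\theta(z)\big),\qquad a\in F_j,
$$

vanish there too. By Lemmas 4(c) and 5, every $\psi_\theta$ vanishes together with its gradient on this nonempty set. For $\theta\ne0$ the degree of $\psi_\theta$ is at most one, so $\psi_\theta=0$.

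Hence $\gamma_j$ is a quadratic form. It is positive semidefinite, since it has a local minimum. Its kernel contains $\mathcal L_j\cap\mathbb R^{F_j}_{++}$, which spans $\mathcal L_j$. As $R$ maps $\mathbb R^{F_j}$ onto $\mathbb R^{S-1}$ with kernel $\mathcal L_j$, there is $Q_j\in\mathcal S^{S-1}_+$ with $\gamma_j(z)=(Rz)^\top Q_j(Rz)$.

The forms $\gamma_j$ and $\gamma_{j+1}$ agree on $\mathbb R^{F_j\cap F_{j+1}}$, so Lemma 4(b) gives $Q_j=Q_{j+1}$. Call the common matrix $Q_\gamma$. The statement on coefficients follows because the sets $F_j$ cover $[1:n]$. ∎

### 4.4 Proof of the lower bound

We prove a statement that is slightly stronger than Theorem 2(b), since Section 5 needs it.

**Theorem 7.** *Let $k\ge2$, $m\ge1$ and $S\ge2$. There is an arrowhead matrix $G$ with the following properties.*

*(a) $G=P+N$, where $P$ is positive semidefinite and $N$ is nonnegative and supported on cross pairs.*

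*(b) $\bar z^\top G\bar z=0$ for some $\bar z\in\mathbb R^n_+$ with $\bar z_1>0$.*

*(c) Let $\eta>0$, and let $\mathcal C$ be a set of arrowhead matrices that contains a positive multiple of $\Pi(zz^\top)$ for every $z\in\Omega_\eta$. If $\mathcal C$ has a lift of order less than $d^*$, then $G_z\bullet M<0$ for some $z\in\Omega_\eta$ and some $M\in\mathcal C$.*

*Proof.* Suppose first that $m\ge2$ or $S=2$, and take $G$ from Section 4.2. Lemma 4 gives (a) and (b). By Lemma 3, part (c) follows if every decomposition $q=\sum_\nu\gamma^{(\nu)}$ into finitely many nonnegative signomials has a summand of rank at least $d^*$.

Each summand satisfies $0\le\gamma^{(\nu)}\le q$, so Lemma 6 assigns to it a matrix $Q^{(\nu)}\in\mathcal S^{S-1}_+$. Restricting the decomposition to $\mathbb R_+^{F_1}$ shows that $\sum_\nu Q^{(\nu)}=Q$. Write each $Q^{(\nu)}$ as a sum of matrices $uu^\top$.

We claim that one of these vectors $u$ is entrywise positive or entrywise negative. If $u$ is neither, then $u_1u_l\le0$ for some $l$, and so

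$$
u_1^2\le(u_l-u_1)^2\le(S-2)\sum_{i=1}^{S-2}(u_{i+1}-u_i)^2 .
$$

If this held for all the vectors $u$, summing over them would give

$$
1=Q_{11}\le(S-2)^2\cdot2(1-\rho)=\frac{(S-2)^2}{S^2}<1 .
$$

This proves the claim. Fix such a vector $u$, belonging to $Q^{(\nu)}$, and count the indices $a$ with $u^\top r_a\ne0$.

- All $k$ head indices qualify, because each head column has entries of one strict sign.
- All $2m$ indices in $V_1\cup V_S$ qualify, because $u_1$ and $u_{S-1}$ are nonzero.
- For $1<i<S$, at least $m-1$ indices in $V_i$ qualify. Indeed, $r\mapsto u^\top r$ is a nonzero functional on the plane spanned by $c_{i-1},c_i$, and no two of the $m$ columns are parallel.

The total is at least $k+2m+(S-2)(m-1)=d^*$. For each of these indices, the coefficient of $z_a^2$ in $\gamma^{(\nu)}$ is

$$
r_a^\top Q^{(\nu)}r_a\ge(u^\top r_a)^2>0 .
$$

The exponents $2e_a$ are linearly independent, so $\gamma^{(\nu)}$ has rank at least $d^*$.

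If $m=1$ and $S>2$, then $d^*=k+2$. Take the matrix constructed for two scenarios and pad it with zeros. In any decomposition of its form, set the additional variables equal to one. This preserves nonnegativity and does not increase ranks. So the case $S=2$ gives a summand of rank at least $k+2$. ∎

*Proof of Theorem 2(b).* For every $z\in\mathbb R^n_{++}$, the matrix $G_z=P_z+N_z$ has a nonnegative product with all of $\mathcal{DNN}^n$. Since $G_z$ is an arrowhead matrix, the same holds for $\mathcal{DMP}$. If $\mathcal C\supseteq\mathcal{CMP}$ has a lift of order less than $d^*$, then Theorem 7(c) gives $M\in\mathcal C$ and $z$ with $G_z\bullet M<0$. Hence $\mathcal C\not\subseteq\mathcal{DMP}$. ∎

**Remark 2.** The matrix $N$ is supported on cross pairs. So Theorem 2(b) remains true if $\mathcal{DMP}$ is replaced by the larger cone

$$
\Pi\big(\{M\in\mathcal S^n_+:M_{ab}\ge0\text{ for all cross pairs }a,b\}\big).
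$$

Without these inequalities, order $k+m$ suffices by Theorem 1. Thus the guarantee in [11, Theorem 5] fails, for every lift of order below $d^*$, as soon as the full semidefinite relaxation also requires the discarded blocks $\mathsf Y_{i,j}$, $i\ne j$, to be nonnegative.

## 5 Application to two-stage stochastic standard quadratic optimization

Fix $n_1,n_2,S$ and the probabilities $p_i>0$. For a feasible point of (2St3QP) put $v=(1,x,y_1,\dots,y_S)$. Its *lifted point* is the arrowhead matrix $\Pi(vv^\top)$, with a head of order $1+n_1$ and scenario blocks of order $n_2$. Every objective is a linear function of the lifted point.

A *relaxation* is a set $\mathcal R$ of such arrowhead matrices that contains all lifted feasible points. Its bound for an instance is the infimum of the linearized objective over $\mathcal R$. The set may use the constraints in any way, but it is the same for all objectives.

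Let $a_i$ be the vector with $a_i^\top(v_0,x,y_1,\dots,y_S)=e^\top x+e^\top y_i-v_0$. For a positive semidefinite matrix $M$ with leading entry $M_{00}=1$, Burer's linear and squared constraints are equivalent to $Ma_i=0$ for all $i$. So the full doubly nonnegative relaxation has the feasible set

$$
\big\{M\in\mathcal{DNN}^{1+n_1+Sn_2}:\ M_{00}=1,\ Ma_i=0,\ i\in[1:S]\big\}.
\tag{7}
$$

The $S$ kernel vectors are linearly independent. Hence (7) has a lift of order $n_1+(n_2-1)S+1$.

**Theorem 8.** *Let $n_1\ge1$, $n_2\ge3$ and $S\ge2$. Let $\mathcal R$ be a relaxation of (2St3QP) with a lift of order less than*

$$
n_1+(n_2-2)S+3 .
$$

*Then there is an instance whose optimal value and full doubly nonnegative bound are both zero, while the bound given by $\mathcal R$ is negative.*

*Proof.* We may intersect $\mathcal R$ with the affine hull of the lifted feasible points. This preserves the order of the lift and can only raise the bounds.

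Put $k=n_1+1$ and $m=n_2-1$, so that $d^*=n_1+(n_2-2)S+3$. Take $G=P+N$ and $\bar z$ from Theorem 7. Define the block diagonal linear map

$$
T(v_0,x,y_1,\dots,y_S)=(v_0-e^\top x,\ x,\ y_1',\dots,y_S'),
$$

where $y_i'$ is $y_i$ without its last entry. The feasible vectors $v$ are mapped onto

$$
\mathcal Z=\Big\{z\in\mathbb R^n_+:\ \sum_{a\in V_0}z_a=1,\ \ \sum_{a\in V_i}z_a\le z_1,\ i\in[1:S]\Big\}.
$$

Since $\bar z_1>0$, we can choose $\eta$ so small that, for every $z\in\Omega_\eta$, both $z$ and $z\circ\bar z$ have positive multiples in $\mathcal Z$.

The set $\mathcal C=\{\Pi(TMT^\top):M\in\mathcal R\}$ has a lift of order less than $d^*$, and it contains $\Pi(zz^\top)$ for all $z\in\mathcal Z$. Theorem 7(c) gives $z\in\Omega_\eta$ and $M^*\in\mathcal R$ with

$$
(T^\top G_zT)\bullet M^*<0 .
\tag{8}
$$

Next we bring the form $(Tv)^\top G_z(Tv)$ into the shape required by (2St3QP). In the terms that involve $y_i'$, replace the coordinate $v_0-e^\top x$ by $e^\top y_i$. In the terms that involve only head coordinates, replace it by $e^\top y_1$. The resulting quadratic form involves neither $v_0$ nor products of different scenarios. Since all $p_i$ are positive, it is the objective of an instance.

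This objective agrees with $(Tv)^\top G_z(Tv)$ whenever $a_i^\top v=0$ for all $i$. The two linearizations therefore agree on the lifted feasible points, hence on their affine hull, and hence on $\mathcal R$. By (8), the bound given by $\mathcal R$ is negative.

Any $M$ in (7) is a sum of matrices $vv^\top$ with $a_i^\top v=0$ for all $i$. Its objective value is thus

$$
P_z\bullet TMT^\top+N_z\bullet TMT^\top .
$$

The first term is nonnegative because both matrices are positive semidefinite. The second is nonnegative because the entries of $TMT^\top$ at cross pairs are entries of $M$. So the full bound is at least zero.

Finally, a positive multiple of $z\circ\bar z$ lies in $\mathcal Z$ and gives a feasible point with objective value zero. The optimal value and the full bound are therefore both zero. ∎

**Remark 3.** The scenario blocks of $G_z$ equal those of $P_z$, so they are positive semidefinite. For every fixed first-stage decision, the second-stage problems of these instances are therefore convex on their feasible sets.

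## Conclusion

Blocks of order $k+m$ match the full semidefinite relaxation on an arrowhead pattern. For nonnegative variables and $k,S\ge2$, matching the full doubly nonnegative relaxation takes order exactly $k+(m-1)S+2$, within the class of finite lifts by semialgebraic blocks. For (2St3QP) with $n_1\ge1$, $n_2\ge3$ and $S\ge2$, the least order of an objective-independent relaxation with this guarantee lies between $n_1+(n_2-2)S+3$ and $n_1+(n_2-1)S+1$. An explanation of the experiments in [7, 11] must therefore use properties of the data or allow a positive error.

We have not determined the exact order for (2St3QP) when $S>2$, nor whether it grows with $S$ when $n_2=2$. It also remains open how large the gap must be when the number of blocks is limited as well.
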